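\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\tH}{\tilde{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\Jb}{\bar{J}}
\allowdisplaybreaks

\begin{document}
\title{Strong Converses using Change of Measure and Conditional Copies: Multiple Access with Arbitrary Message Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Our main result is an exponential strong converse for the discrete memoryless multiple-access channel in which each of $m\geq2$ independent messages is known to an arbitrary subset of the senders. At distance $\Delta$ from the capacity region, which Han determined in 1979, the average probability of correct decoding is at most $\exp(-n\min\{1,(\Delta/c)^m\})$ at every blocklength $n$. The constant $c$ depends only on $m$ and on the size of the output alphabet. The proof combines a change of measure with a new lemma that makes weakly dependent random variables exactly conditionally independent, at a cost that does not depend on their alphabets. We also determine the exponents region, with an exponential strong converse, for testing against independence over $K$ hops that are multiple-access channels between sensors with overlapping observations. This second result assumes independent source pairs within each hop, a Markov condition between hops, and one noiseless bit per block from each relay to the next.
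\end{abstract}

\section{Introduction}

A strong converse states that tolerating a fixed error probability below one does not improve a fundamental limit. Wolfowitz proved such a statement for the discrete memoryless channel \cite{Wolfowitz}. The multiple-access channel (MAC) is harder, because the messages are no longer independent once we condition on correct decoding. For private messages, Dueck \cite{Dueck} and Ahlswede \cite{Ahlswede82} overcame this by wringing, which conditions on a few code symbols until the inputs at each time are nearly independent. Kosut \cite{Kosut} sharpened the two-sender bound, and Han and Yagi \cite{HanYagi} recently gave bounds for any number of senders.

A second line of work obtains strong converses by running the weak converse under a changed measure \cite{GuEffros,TW}. Hamad, Wigger, and Sarkiss \cite{HWS,HWSj} observed that it is often enough to prove the required Markov chains in the limit of large blocklengths. In this way they established the strong converse for $K$-hop testing against independence with Markov sources, and they suggested that the method applies more widely. Their argument has two ingredients. The chain rule spreads the dependence created by the change of measure over $n$ letters, so that it vanishes per letter. A cardinality bound then gives a limiting distribution in which the Markov chains are exact.

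We are interested in a classical problem where the first ingredient is missing. Slepian and Wolf \cite{SW} found the capacity region of the two-sender MAC with a common message, and Han \cite{Han} found it when each message is known to an arbitrary subset of the senders. Han's region is described by independent auxiliary random variables, and in the weak converse these are the \emph{entire messages}. Conditioning on an event of probability $1-\epsilon$ can create $\ln\frac{1}{1-\epsilon}$ nats of dependence between them, and this amount is not divided by $n$. With two senders one can avoid the issue, because the constraint reduces to a Markov chain between the two inputs. With three senders and one message for each pair of them, it is no longer a conditional independence of the inputs, so wringing the inputs does not restore it. To our knowledge, the strong converse for Han's theorem has not been proved.

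In this paper we prove it, in exponential form and for every assignment of messages to senders (Theorem~\ref{thm:mac}). The key step is Lemma~\ref{lem:copy}. It constructs a random variable given which the messages are \emph{exactly} independent. This variable may reveal almost all the bits of the messages, yet it almost preserves the per-letter output entropies that a converse needs. We then combine the lemma with the method of \cite{HWS} to solve $K$-hop testing against independence when each hop is such a MAC (Theorem~\ref{thm:ht}).

The lemma is proved by taking conditionally independent copies, a device known from information inequalities \cite{ZY} and parallel repetition \cite{HHR}. It is an entropic form of Erd\H{o}s' argument for finding boxes in dense hypergraphs \cite{Erdos}. Reading the empirical distribution of an exchangeable array as an exact network model is the idea behind the completeness of the inflation hierarchy \cite{NW}. What we add is the alphabet-free entropy bound \eqref{eq:copy} and its use in converse proofs.

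\textit{Notation:} All alphabets are finite and logarithms are natural. We write $[m]=\{1,\ldots,m\}$, $\Jb=[m]\setminus J$, $W_J=(W_j)_{j\in J}$, and $R(J)=\sum_{j\in J}R_j$. The vector $(R-\Delta)^+$ has entries $\max\{R_j-\Delta,0\}$. The total correlation of a tuple is $\tau(W)=\sum_jH(W_j)-H(W)$. When a pmf $P$ is changed to $\tP$, expectations and entropies under $\tP$ carry a tilde, and
\begin{equation}
\DD(E|F):=\tE\left[\ln\frac{\tP(E|F)}{P(E)}\right].
\end{equation}
This quantity cannot decrease when variables are added to $F$. If $E_1$ and $E_2$ are independent under $P$, then $\DD(E_1E_2|F)=\DD(E_1|F)+\DD(E_2|E_1F)$.

\section{Multiple Access with Arbitrary Message Sets}

\subsection{Setup and Known Results}

There are $L$ senders, one receiver, and $m$ independent messages. Message $W_j$ is uniform over a set of size $e^{nR_j}$. We assume $m\geq2$, which can always be arranged by adding a constant message. Sender $i$ knows the messages indexed by a given set $S_i\subseteq[m]$ and transmits
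\begin{equation}\label{eq:enc}
A_i^n=\phi_i^{(n)}(W_{S_i}).
\end{equation}
The channel is memoryless, with transition law $\Gamma(v|a)$ from the input tuple $a=(a_1,\ldots,a_L)$ to the output alphabet $\cV$. The receiver guesses $W=(W_1,\ldots,W_m)$ from $V^n$. We denote by $P_{\rm c}$ the probability that the guess is correct, averaged over the messages.

A rate vector is $\epsilon$-achievable if it is the limit of the rates of a sequence of codes with $\varliminf_{n\to\infty}P_{\rm c}\geq1-\epsilon$.

\begin{definition}\label{def:C}
A tuple $(Q,U_1,\ldots,U_m,A,V)$ is \emph{admissible} if $U_1,\ldots,U_m$ are independent given $Q$, each $A_i$ is a function of $(U_{S_i},Q)$, and $V$ is the output of $\Gamma$ for input $A$. Let $\cC$ be the closure of the set of $R\in[0,\infty)^m$ such that, for some admissible tuple,
\begin{equation}\label{eq:C}
R(J)\leq I(U_J;V|U_{\Jb}Q),\qquad J\subseteq[m].
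\end{equation}
\end{definition}

\begin{theorem}[Han \cite{Han}, in time-sharing form]\label{thm:han}
The set of $0$-achievable rate vectors is $\cC$.
\end{theorem}

\begin{example}
Take three senders with binary inputs and one message for each pair of senders. If exactly one input equals $1$, the channel outputs the index of that sender. Otherwise its output is uniform over $\{1,2,3\}$. A bound that allows all joint input distributions, such as the cut-set bound, gives the sum-rate $\ln3$. This value requires the input to be uniform over $\{100,010,001\}$. That distribution cannot be produced from three independent variables shared by the three pairs \cite{WSF}, and the set of distributions that can be so produced is closed \cite{RGW}. The sum-capacity is thus below $\ln3$. Strong converses for the cut-set bound \cite{FongTan} therefore do not reach it.
\end{example}

Our main result is the following.

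\begin{theorem}\label{thm:mac}
Let $c:=(m+1)|\cV|+4^m$ and $0<\delta\leq1$. If a code of blocklength $n$ and rates $R$ has $P_{\rm c}\geq e^{-n\delta}$, then
\begin{equation}\label{eq:main}
\big(R-c\,\delta^{1/m}\big)^+\in\cC .
\end{equation}
Hence, with $\Delta(R):=\min\{\Delta\geq0\colon(R-\Delta)^+\in\cC\}$, every code satisfies
\begin{equation}\label{eq:exp}
P_{\rm c}\leq\exp\Big(-n\min\big\{1,(\Delta(R)/c)^m\big\}\Big).
\end{equation}
In particular, for every $\epsilon\in[0,1)$ the set of $\epsilon$-achievable rate vectors is $\cC$.
\end{theorem}

At a fixed error probability, \eqref{eq:main} places the rates within $O(n^{-1/m})$ of $\cC$. For two private messages this is the order obtained in \cite{Kosut}.

\subsection{Strong Converse Proof}

We use two lemmas, which are proved in the next two subsections.

\begin{lemma}\label{lem:copy}
For every tuple $W=(W_1,\ldots,W_m)$ and every integer $k\geq1$, there is a finite random variable $Q$, jointly distributed with $W$, that has the following properties.
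\begin{enumerate}
\item $W_1,\ldots,W_m$ are independent given $Q$.
\item For every random sequence $V^n\in\cV^n$ with $Q\to W\to V^n$, and for every $J\subseteq[m]$,
\begin{IEEEeqnarray}{rCl}
H(V^n|W_J)&\leq&\sum_{t=1}^nH(V_t|W_JQ)\nonumber\\
&&+\,\frac{nm|\cV|}{k}+2^mk^{m-1}\tau(W).\label{eq:copy}
\end{IEEEeqnarray}
\end{enumerate}
\end{lemma}

The conditional law of $V^n$ given $W$ is arbitrary here. If $\tau(W)=o(n)$, a slowly growing $k$ makes both error terms $o(n)$.

\begin{remark}
Unlike the conditioning in wringing, $Q$ must in general carry a linear amount of information. Let $(W_1,W_2)$ be uniform over the orthogonal pairs in $\mathbb{F}_2^n\times\mathbb{F}_2^n$. There are at least $2^{2n-1}$ such pairs, so $\tau(W)\leq\ln2$. A product set of orthogonal pairs has at most $2^n$ elements. Property 1 therefore forces $I(Q;W)\geq(n-1)\ln2$.
\end{remark}

\begin{lemma}\label{lem:region}
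Under $P$, let $W_1,\ldots,W_m$ be independent, not necessarily uniform, and let $V^n$ be the output of $\Gamma$ for inputs of the form \eqref{eq:enc}. Let $\tP$ be a pmf of $(W,V^n)$ with $D(\tP\|P)\leq n\delta$, where $0<\delta\leq1$. If $r\in[0,\infty)^m$ satisfies
\begin{equation}\label{eq:hyp}
n\,r(J)\leq\DD(W_J|W_{\Jb}V^n),\qquad J\subseteq[m],
\end{equation}
then $(r-c\,\delta^{1/m})^+\in\cC$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:mac}]
Let $\tP$ be the law of $(W,V^n)$ conditioned on correct decoding. Then $D(\tP\|P)=-\ln P_{\rm c}\leq n\delta$. Under $\tP$ the messages are a function of $V^n$, so $\DD(W_J|W_{\Jb}V^n)=nR(J)$ for every $J$. Lemma~\ref{lem:region} with $r=R$ gives \eqref{eq:main}.

If \eqref{eq:exp} failed, we could apply \eqref{eq:main} with some $\delta<\min\{1,(\Delta(R)/c)^m\}$. This contradicts the definition of $\Delta(R)$. The last assertion follows from \eqref{eq:main}, the closedness of $\cC$, and Theorem~\ref{thm:han}.
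\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:copy}}

\emph{Step 1: an array of copies.} We build arrays $G_0,\ldots,G_m$, each with $m$ rows. The array $G_0$ has the single entry $W_j$ in row $j$. For $j=1,\ldots,m$, let $B_j$ consist of all rows of $G_{j-1}$ except row $j$. Given $B_j$, draw $W_j^{(1)},\ldots,W_j^{(2k)}$ independently from $P_{W_j|B_j}$. The array $G_j$ consists of $B_j$ and this new row $j$.

Three properties follow by induction on $j$.

(a) Any choice of one entry from each row has the law of $W$. Indeed, each pair $(B_j,W_j^{(a)})$ has the law of $G_{j-1}$.

(b) The law of $G_j$ is invariant under separate permutations of the entries within each row. Indeed, its pmf is $P_{B_j}(b)\prod_aP_{W_j|B_j}(w_j^{(a)}|b)$. This is symmetric in row $j$, and every factor inherits the invariance of $G_{j-1}$ in the earlier rows.

(c) The total correlation of all the entries satisfies $\tau(G_j)\leq(2k)^j\tau(W)$. Indeed,
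\begin{IEEEeqnarray}{rCl}
\tau(G_{j-1})&=&\tau(B_j)+I(W_j;B_j),\\
\tau(G_j)&=&\tau(B_j)+2k\,I(W_j;B_j)\leq2k\,\tau(G_{j-1}).\IEEEeqnarraynumspace
\end{IEEEeqnarray}

Let $W^{(a)}$ be column $a$ of $G_m$, and set $i_a:=I(W^{(a)};W^{(1)}\cdots W^{(a-1)})$. By (b) the columns are exchangeable, so $i_a$ is nondecreasing in $a$. By the chain rule and (c),
\begin{IEEEeqnarray}{rCl}
k\,i_k\leq\sum_{a=1}^{2k}i_a&=&\sum_{a=1}^{2k}H(W^{(a)})-H(G_m)\nonumber\\
&\leq&\tau(G_m)\leq(2k)^m\tau(W).
\end{IEEEeqnarray}
By (a) we may identify $W$ with column $k$. With $C:=(W^{(1)},\ldots,W^{(k-1)})$ we then have
\begin{equation}\label{eq:IWC}
I(W;C)\leq2^mk^{m-1}\tau(W).
\end{equation}

\emph{Step 2: definition of $Q$.} Let $Q_j$ be the empirical distribution of $W_j^{(1)},\ldots,W_j^{(k)}$, and let $Q:=(Q_1,\ldots,Q_m)$. Permute the first $k$ entries of each row uniformly at random, independently across rows. This leaves $Q$ unchanged, and by (b) it preserves the law of the array. After the permutation, column $k$ consists of independent uniform picks from the rows. Hence
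\begin{equation}\label{eq:prod}
\Pr[W=w\,|\,Q]=\prod_{j=1}^mQ_j(w_j),
\end{equation}
which is Property 1.

\emph{Step 3: the entropy bound.} Generate $V^n$ from $W$ according to $P_{V^n|W}$, conditionally independently of the rest of the array. Then $(Q,W,V^n)$ has the joint law considered in Property 2. Since $I(V^n;C|W_J)\leq I(WV^n;C)=I(W;C)$,
\begin{equation}\label{eq:step3}
H(V^n|W_J)\leq\sum_{t=1}^nH(V_t|W_JC)+I(W;C).
\end{equation}
It remains to replace $C$ by $Q$. By \eqref{eq:prod}, the conditional pmf of $V_t$ given $(W_J,Q)$ is
\begin{equation}\label{eq:pt}
p_t(v)=\frac{1}{k^{|\Jb|}}\sum_{a\in[k]^{\Jb}}P_{V_t|W}\Big(v\,\Big|\,W_J,\big(W_j^{(a_j)}\big)_{j\in\Jb}\Big).
\end{equation}
Obtain $p_t^-(v)$ from \eqref{eq:pt} by deleting the terms in which some $a_j$ equals $k$. Then $p_t^-$ is a function of $(W_J,C)$. At most a fraction $m/k$ of the terms is deleted, so $p_t^-\leq p_t\leq p_t^-+m/k$. Consequently
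\begin{equation}
q_t(v):=\frac{p_t^-(v)+m/k}{1+m|\cV|/k}
\end{equation}
is a function of $(W_J,C)$, sums to at most one, and is at least $p_t(v)/(1+m|\cV|/k)$. By Gibbs' inequality,
\begin{IEEEeqnarray}{rCl}
H(V_t|W_JC)&\leq&\E[-\ln q_t(V_t)]\nonumber\\
&\leq&\E[-\ln p_t(V_t)]+\ln(1+m|\cV|/k)\nonumber\\
&\leq&H(V_t|W_JQ)+m|\cV|/k.\label{eq:gibbs}
\end{IEEEeqnarray}
Inserting \eqref{eq:IWC} and \eqref{eq:gibbs} into \eqref{eq:step3} proves \eqref{eq:copy}.

\subsection{Proof of Lemma~\ref{lem:region}}

Write $a_t(W)$ for the input tuple at time $t$. Since $P_W$ is a product pmf, the total correlation of $W$ under $\tP$ is at most $D(\tP_W\|P_W)\leq n\delta$. Apply Lemma~\ref{lem:copy} under $\tP$, with $k=\lceil\delta^{-1/m}\rceil\leq2\delta^{-1/m}$ and $Q\to W\to V^n$. The two error terms in \eqref{eq:copy} add up to at most $n\xi$, where
\begin{equation}
\xi:=\big(m|\cV|+2^{2m-1}\big)\delta^{1/m}.
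\end{equation}

Let $T$ be uniform over $[n]$ and independent of everything else, and set $Q':=(Q,T)$. We compare two pmfs of a triple $(Q',W,V)$. The first, $\tP'$, is the law of $(Q',W,V_T)$ under $\tP$. The second, $P^*$, has the same marginal on $(Q',W)$, but draws $V$ from $\Gamma(\cdot|A)$ with $A:=a_T(W)$.

By Property 1 and \eqref{eq:enc}, the tuple $(Q',W_1,\ldots,W_m,A,V)$ is admissible under $P^*$. Moreover, because the channel is memoryless,
\begin{IEEEeqnarray}{rCl}
D(\tP'\|P^*)&=&\frac1n\sum_{t=1}^nD(\tP_{V_t|W}\|P_{V_t|W}|\tP_W)\nonumber\\
&\leq&\frac1nD(\tP_{V^n|W}\|P_{V^n|W}|\tP_W)\leq\delta.\label{eq:close}
\end{IEEEeqnarray}

Fix $J\subseteq[m]$. Factoring $\tP$ in the order $W_{\Jb},V^n,W_J$ gives
\begin{IEEEeqnarray}{rCl}
D(\tP\|P)&=&D(\tP_{W_{\Jb}}\|P_{W_{\Jb}})+\DD(W_J|W_{\Jb}V^n)\nonumber\\
&&-\,\tH(V^n|W_{\Jb})-n\,\tE[\ln\Gamma(V_T|A)].
\end{IEEEeqnarray}
Combining this with \eqref{eq:hyp} and with \eqref{eq:copy} for the set $\Jb$, we get
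\begin{IEEEeqnarray}{rCl}
r(J)&\leq&\delta+\xi+\tH(V_T|W_{\Jb}Q')+\tE[\ln\Gamma(V_T|A)]\nonumber\\
&\leq&\delta+\xi+\E_{\tP'}[\iota],\label{eq:rJ}
\end{IEEEeqnarray}
where the second step is Gibbs' inequality and
\begin{equation}
\iota:=\ln\frac{\Gamma(V|A)}{P^*(V|W_{\Jb}Q')}.
\end{equation}

Under $P^*$, the mean of $\iota$ is $I_J:=I_{P^*}(W_J;V|W_{\Jb}Q')$. Also $\E_{P^*}[e^{-\iota}]\leq1$, and $\Gamma\leq1$ implies $\E_{P^*}[e^{\iota}]\leq|\cV|$. Thus $\E_{P^*}[e^{|\iota|}-1]\leq|\cV|$. For $0\leq\lambda\leq1$, the power series of the exponential gives $e^{\lambda x}\leq1+\lambda x+\lambda^2(e^{|x|}-1)$. Therefore
\begin{equation}
\ln\E_{P^*}[e^{\lambda\iota}]\leq\lambda I_J+\lambda^2|\cV|.
\end{equation}
We use the variational inequality $\lambda\E_{\tP'}[\iota]\leq\ln\E_{P^*}[e^{\lambda\iota}]+D(\tP'\|P^*)$ with $\lambda=\sqrt\delta$. By \eqref{eq:close},
\begin{equation}\label{eq:DV}
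\E_{\tP'}[\iota]\leq I_J+(|\cV|+1)\sqrt\delta.
\end{equation}
Since $\delta\leq\sqrt\delta\leq\delta^{1/m}$ and $2^{2m-1}+2\leq4^m$, Inequalities \eqref{eq:rJ} and \eqref{eq:DV} yield
\begin{equation}
r(J)\leq I_J+c\,\delta^{1/m},\qquad J\subseteq[m],
\end{equation}
with the same admissible tuple for all $J$.

Finally, let $r':=(r-c\,\delta^{1/m})^+$ and $J':=\{j\in J\colon r'_j>0\}$. If $J'$ is empty, then $r'(J)=0$. Otherwise $r'(J)\leq r(J')-c\,\delta^{1/m}\leq I_{J'}\leq I_J$, where the last step holds because conditioning reduces the entropy of $V$. Hence $r'\in\cC$.

\begin{remark}
The variable $Q$ depends only on $\tP_W$ and $k$. If several receivers must each decode all messages, one admissible input distribution therefore serves all of them. Theorem~\ref{thm:mac} then holds with \eqref{eq:C} imposed at every receiver, with $P_{\rm c}$ the probability that all receivers are correct, and with the largest output alphabet in $c$.
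\end{remark}

\begin{remark}
Suppose a helper who sees all messages broadcasts $o(n)$ bits to the senders. Fixing the best value of these bits gives an ordinary code and lowers $P_{\rm c}$ by a factor of at most $e^{o(n)}$. By Theorem~\ref{thm:mac}, such a helper does not enlarge $\cC$.
\end{remark}

\section{Testing Against Independence in a $K$-Hop Network}

We now replace each link of the network in \cite{HWS} by a MAC. There are $K$ decision centers R$_1,\ldots,$R$_K$, and the hops operate one after the other. Hop $\ell$ ends at R$_\ell$ and involves two source vectors,
\begin{equation}
\bX_\ell=(X_{\ell,1},\ldots,X_{\ell,m}),\quad\bY_\ell=(Y_{\ell,1},\ldots,Y_{\ell,m}).
\end{equation}
Center R$_\ell$ observes $\bY_\ell^n$. Sender $i$ of hop $\ell$ observes the components of $\bX_\ell^n$ indexed by a set $S_{\ell,i}\subseteq[m]$. These sets may overlap in any way. For $\ell\geq2$, sender $1$ is the previous center R$_{\ell-1}$, which acts as a relay. We write $\bX_\ell^\circ$ for the components of $\bX_\ell$ that it observes. All other senders are sensors.

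The sources are i.i.d.\ over time under both hypotheses. Their pmf $P$ under $\mathcal{H}=0$ satisfies two conditions. Within a hop, the source pairs are independent:
\begin{equation}\label{eq:A1}
P_{\bX_\ell\bY_\ell}=\prod_{j=1}^mP_{X_{\ell,j}Y_{\ell,j}}.
\end{equation}
Between hops, for $\ell\geq2$, we have the Markov chain
\begin{equation}\label{eq:A2}
(\bX_1,\bY_1,\ldots,\bX_{\ell-1})\to\bY_{\ell-1}\to\bX_\ell^\circ\to(\bX_\ell,\bY_\ell).
\end{equation}
With $\bY_0$ a constant, the two hypotheses are
\begin{IEEEeqnarray}{rCl}
\mathcal{H}=0&\colon\quad&P=\prod_{\ell=1}^KP_{\bX_\ell|\bY_{\ell-1}}P_{\bY_\ell|\bX_\ell},\\
\mathcal{H}=1&\colon\quad&\bar P=\prod_{\ell=1}^KP_{\bX_\ell|\bY_{\ell-1}}P_{\bY_\ell}.
\end{IEEEeqnarray}

Hop $\ell$ consists of $N_\ell=\lceil\kappa_\ell n\rceil$ uses of a memoryless MAC $\Gamma_\ell$, where $\kappa_\ell>0$. The channel noises are independent of each other and of the sources. For $\ell\geq2$, R$_{\ell-1}$ also sends R$_\ell$ one noiseless bit $b_\ell$ per block, and we let $b_1$ be constant. Each terminal may use any function of everything it has observed and received.

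Center R$_k$ produces a guess $\hat{\mathcal{H}}_k$, with error probabilities
\begin{IEEEeqnarray}{rCl}
\alpha_{k,n}&:=&\Pr[\hat{\mathcal{H}}_k=1|\mathcal{H}=0],\\
\beta_{k,n}&:=&\Pr[\hat{\mathcal{H}}_k=0|\mathcal{H}=1].
\end{IEEEeqnarray}

\begin{definition}
The exponents region $\mathcal{E}^*(\epsilon_1,\ldots,\epsilon_K)$ is the closure of the set of $\theta\in[0,\infty)^K$ for which some sequence of schemes satisfies, for all $k$,
\begin{equation}
\varlimsup_{n\to\infty}\alpha_{k,n}\leq\epsilon_k,\qquad\varliminf_{n\to\infty}\frac1n\ln\frac1{\beta_{k,n}}\geq\theta_k.
\end{equation}
\end{definition}

\subsection{Previous Results and the Exponents Region}

\begin{definition}
Let $\cC_\ell$ be the region of Definition~\ref{def:C} for the channel $\Gamma_\ell$ and the sets $S_{\ell,i}$. Define
\begin{IEEEeqnarray}{rCl}
\eta_{\ell,j}(r)&:=&\max_{\substack{B\to X_{\ell,j}\to Y_{\ell,j}\colon\\I(B;X_{\ell,j})\leq r}}I(B;Y_{\ell,j}),\\
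\Theta_\ell&:=&\max_{r\in\kappa_\ell\cC_\ell}\;\sum_{j=1}^m\eta_{\ell,j}(r_j).
\end{IEEEeqnarray}
\end{definition}

The function $\eta_{\ell,j}$ is the single-link exponent of Ahlswede and Csisz\'ar \cite{AC}. It is concave and vanishes at zero.

Suppose each hop has one sender, one nonconstant source pair, and a noiseless channel, and that $\bX_\ell=\bY_{\ell-1}$ for $\ell\geq2$. Apart from the extra bit, this is the network of \cite{HWS}. Its region for vanishing type-I errors was found in \cite{SWW}. Strong converses were given in \cite{CZT} for two hops and in \cite{HWS} for all $K$. For one sensor and one noisy channel, the strong converse is due to Sreekumar and G\"und\"uz \cite{SG}. Testing over a two-sender MAC with vanishing type-I error was studied in \cite{SalWig}.

\begin{theorem}\label{thm:ht}
In the above network, under \eqref{eq:A1} and \eqref{eq:A2}, and for all $\epsilon_1,\ldots,\epsilon_K\in[0,1)$,
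\begin{equation}
\mathcal{E}^*(\epsilon_1,\ldots,\epsilon_K)=\Big\{\theta\colon0\leq\theta_k\leq\sum_{\ell=1}^k\Theta_\ell,\;k\in[K]\Big\}.
\end{equation}
Moreover, if $\varliminf_{n}\frac1n\ln\frac1{\beta_{k,n}}>\sum_{\ell\leq k}\Theta_\ell$, then $1-\alpha_{k,n}$ tends to zero exponentially fast.
\end{theorem}

\section{Proof of Theorem~\ref{thm:ht}}

\subsection{Achievability}

Fix $\gamma\in(0,1)$ and a hop $\ell$. Let $r$ attain $\Theta_\ell$, and set $r':=(1-\gamma)r$. By concavity, $\sum_j\eta_{\ell,j}(r_j')\geq(1-\gamma)\Theta_\ell$.

For each $j$, the quantization scheme for a single link \cite{AC} gives a map $f_j$ on $X_{\ell,j}^n$ with at most $e^{nr'_j}$ values, and acceptance sets $\mathcal{A}_j(\mu)$ indexed by these values. They satisfy $P[Y_{\ell,j}^n\in\mathcal{A}_j(f_j(X_{\ell,j}^n))]\to1$ and, for every $\mu$ and all large $n$,
\begin{equation}\label{eq:AC}
P_{Y_{\ell,j}}^n(\mathcal{A}_j(\mu))\leq e^{-n(\eta_{\ell,j}(r'_j)-\gamma)}.
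\end{equation}

Every sender that observes $X_{\ell,j}^n$ computes the same index $f_j(X_{\ell,j}^n)$. The indices are sent with a code from Theorem~\ref{thm:han}. Independent uniformly random relabelings of the $m$ message sets make the tuple of indices uniform. Hence some fixed relabeling has vanishing decoding error probability.

The bit $b_\ell$ carries the decision of R$_{\ell-1}$. Center R$_\ell$ declares $0$ if every $Y_{\ell,j}^n$ lies in the acceptance set of the decoded index and, for $\ell\geq2$, R$_{\ell-1}$ has declared $0$. All type-I error probabilities then vanish.

Under $\mathcal{H}=1$, the components of $\bY_\ell^n$ are independent of each other and of everything R$_\ell$ receives. By \eqref{eq:AC}, with $\beta_{0,n}:=1$,
\begin{equation}
\beta_{\ell,n}\leq\beta_{\ell-1,n}\,e^{-n((1-\gamma)\Theta_\ell-m\gamma)}.
\end{equation}
Letting $\gamma\to0$ proves achievability.

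\subsection{Strong Converse}

The following lemma concerns a single hop under $\mathcal{H}=0$, so we drop the index $\ell$. It is proved in the next subsection.

\begin{lemma}\label{lem:hop}
For every $\Delta>0$ there are $\delta>0$ and $n_0$ such that, for all $n\geq n_0$ and all encoders $A_i^N=\phi_i(X_{S_i}^n)$,
\begin{equation}\label{eq:hop}
P\left[\ln\frac{P(\bY^n|V^N)}{P(\bY^n)}\geq n(\Theta+\Delta)\right]\leq e^{-n\delta}.
\end{equation}
\end{lemma}

Fix a scheme and $\Delta>0$. We use $P$ and $\bar P$ for the laws of all variables under the two hypotheses. Let $Z_\ell:=(V_\ell^{N_\ell},b_\ell)$ and $O_\ell:=(Z_\ell,\bY_\ell^n)$, and define
\begin{equation}
\Lambda_\ell:=\ln\frac{P(O_\ell)}{\bar P(O_\ell)}=\ln\frac{P(Z_\ell)}{\bar P(Z_\ell)}+\ln\frac{P(\bY_\ell^n|Z_\ell)}{P(\bY_\ell^n)}.\label{eq:Lam}
\end{equation}
The sequence $\bX_{\ell+1}^n$ is generated from $\bY_\ell^n$ by the same kernel under both hypotheses. Hence both $\hat{\mathcal{H}}_\ell$ and $Z_{\ell+1}$ are generated from $O_\ell$ by kernels that do not depend on the hypothesis. We bound the two terms in \eqref{eq:Lam} under $P$.

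\emph{First term.} It is zero for $\ell=1$. For $\ell\geq2$, the common kernel gives
\begin{equation}
\E_P\left[\frac{P(Z_\ell)}{\bar P(Z_\ell)}e^{-\Lambda_{\ell-1}}\right]\leq\E_{\bar P}\left[\frac{P(Z_\ell)}{\bar P(Z_\ell)}\right]\leq1.
\end{equation}
By Markov's inequality, the first term is at most $\Lambda_{\ell-1}+n\Delta$, except with probability at most $e^{-n\Delta}$.

\emph{Second term.} For $\ell\geq2$, Condition \eqref{eq:A2} implies $O_{\ell-1}\to(\bX_\ell^\circ)^n\to(\bX_\ell^n,\bY_\ell^n)$. By the functional representation lemma \cite[Appendix B]{EGK}, we can write $O_{\ell-1}$ as a function of $(\bX_\ell^\circ)^n$ and of a finite variable $\Omega$ that is independent of $(\bX_\ell^n,\bY_\ell^n)$ and of the noise of hop $\ell$. For $\ell=1$, let $\Omega$ be constant. For each value of $\Omega$, the encoders of hop $\ell$ have the form required in Lemma~\ref{lem:hop}. Dropping the index $\ell$,
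\begin{IEEEeqnarray}{rCl}
\frac{P(\bY^n|Z)}{P(\bY^n)}&\leq&\frac{P(\bY^n|Z)}{P(\bY^n|Z\Omega)}\cdot\frac{1}{P(b|V^N\Omega)}\nonumber\\
&&\cdot\,\frac{P(\bY^n|V^N\Omega)}{P(\bY^n)}.
\end{IEEEeqnarray}
The first two factors have means at most $1$ and $2$. Lemma~\ref{lem:hop} applies to the third, with a constant $\delta_\ell>0$. For large $n$, the second term in \eqref{eq:Lam} is thus at most $n(\Theta_\ell+3\Delta)$, except with probability at most $3e^{-n\Delta}+e^{-n\delta_\ell}$.

Let $\theta^*:=\sum_{\ell\leq k}\Theta_\ell+4k\Delta$. The probability under $P$ that $\hat{\mathcal{H}}_k=0$ and $\Lambda_k\leq n\theta^*$ is at most $e^{n\theta^*}\beta_{k,n}$. A union bound over the hops therefore gives
\begin{equation}
1-\alpha_{k,n}\leq e^{n\theta^*}\beta_{k,n}+4ke^{-n\Delta}+\sum_{\ell=1}^ke^{-n\delta_\ell}.
\end{equation}
If the type-II exponent exceeds $\sum_{\ell\leq k}\Theta_\ell$, it exceeds $\theta^*$ for small $\Delta$. The right-hand side then decays exponentially, which proves the converse.

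\subsection{Proof of Lemma~\ref{lem:hop}}

Suppose the lemma fails for some $\Delta>0$. Then, along a sequence of blocklengths $n\to\infty$, there are encoders for which the event in \eqref{eq:hop} has probability at least $e^{-n\delta_n}$, where $0<\delta_n\to0$. Let $\tP$ be the law of $(\bX^n,\bY^n,V^N)$ conditioned on this event, so that $D(\tP\|P)\leq n\delta_n$.

Write $X_{j,t}$ and $Y_{j,t}$ for the symbols of pair $j$ at time $t$. Set $W_j:=(X_j^n,Y_j^n)$ and
\begin{equation}
B_{j,t}:=(V^N,W_1,\ldots,W_{j-1},X_j^{t-1},Y_j^{t-1}).
\end{equation}
By \eqref{eq:A1}, the $W_j$ are independent under $P$. Define the nonnegative numbers
\begin{IEEEeqnarray}{rCl}
r_j&:=&\frac1n\sum_{t=1}^n\DD(X_{j,t}|B_{j,t}),\\
g_j&:=&\frac1n\sum_{t=1}^n\DD(Y_{j,t}|B_{j,t}),\\
s_j&:=&\frac1n\sum_{t=1}^n\tE\left[\ln\frac{\tP(Y_{j,t}|X_{j,t}B_{j,t})}{P_{Y_j|X_j}(Y_{j,t}|X_{j,t})}\right].
\end{IEEEeqnarray}

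\emph{Exponent.} By the choice of the event, Gibbs' inequality, and the chain rule,
\begin{equation}\label{eq:gain}
n(\Theta+\Delta)\leq\tE\left[\ln\frac{P(\bY^n|V^N)}{P(\bY^n)}\right]\leq\DD(\bY^n|V^N)\leq n\sum_{j}g_j.
\end{equation}

\emph{Rates.} For every $J\subseteq[m]$, the chain rule gives
\begin{IEEEeqnarray}{rCl}
\DD(W_J|W_{\Jb}V^N)&\geq&\sum_{j\in J}\DD(W_j|V^NW_1\cdots W_{j-1})\nonumber\\
&=&n\sum_{j\in J}(r_j+s_j)\geq n\,r(J).
\end{IEEEeqnarray}
Since $n\delta_n\leq N\delta_n/\kappa$, Lemma~\ref{lem:region} at blocklength $N$ shows that for large $n$
\begin{equation}\label{eq:rates}
\Big(\frac nN\,r-c\,(\delta_n/\kappa)^{1/m}\Big)^+\in\cC.
\end{equation}

\emph{Markov chains.} Conditioning reduces entropy, so $\sum_{j,t}\tH(Y_{j,t}|X_{j,t}B_{j,t})\geq\tH(\bY^n|\bX^nV^N)$. Under $P$ we have $V^N\to\bX^n\to\bY^n$. Therefore
\begin{equation}\label{eq:markov}
n\sum_js_j\leq\tE\left[\ln\frac{\tP(\bY^n|\bX^nV^N)}{P(\bY^n|\bX^nV^N)}\right]\leq n\delta_n.
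\end{equation}

We now pass to the limit as in \cite{HWS}. Let $T$ be uniform over $[n]$ and independent of everything else, and let $B_j:=(B_{j,T},T)$. The law of $X_{j,T}$ under $\tP$ has divergence at most $\delta_n$ from $P_{X_j}$. Each of $r_j,g_j,s_j$ is an average over $B_j$ of a continuous function of the conditional law of $(X_{j,T},Y_{j,T})$, viewed as a pmf on the support of $P_{X_jY_j}$. By the support lemma \cite[Appendix C]{EGK}, we can replace $B_j$ by a variable with at most $|\mathcal{X}_j|+2$ values, while preserving these three numbers and the law of $X_{j,T}$.

Choose a subsequence along which the resulting $m$ joint pmfs converge. By \eqref{eq:markov}, limit $j$ has the form $P_{X_jY_j}P_{B_j|X_j}$. Moreover, $r_j\to r_j^*:=I(B_j;X_j)$ and $g_j\to I(B_j;Y_j)\leq\eta_j(r_j^*)$. By \eqref{eq:rates} and the closedness of $\cC$, we have $r^*\in\kappa\cC$. Thus $\lim\sum_jg_j\leq\Theta$, which contradicts \eqref{eq:gain}.

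\section{Conclusions and Outlook}

We proved an exponential strong converse for the discrete memoryless MAC under every assignment of independent messages to senders. From it we obtained the exponents region of a $K$-hop testing problem with overlapping sensors, under Conditions \eqref{eq:A1} and \eqref{eq:A2} and with one noiseless bit between consecutive centers. Lemma~\ref{lem:copy} complements the method of asymptotic Markov chains, since it restores independence between auxiliary variables whose dependence is not reduced by the chain rule.

We do not know whether the term $O(n^{-1/m})$ in Theorem~\ref{thm:mac} can be improved to $O(n^{-1/2})$ for every message assignment. Our results also leave open the strong converse for $K$-hop testing with a single final decision center when the sources satisfy no Markov condition.

\end{document}
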